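# Screening Candidate Models for Distributed Focused Model Averaging Requires Almost All Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article asks whether distributed focused model averaging can be made cheaper by first screening the $2^q$ submodels on some of the machines. We work in the Gaussian limit of the local asymptotic framework, with weights on the simplex, and let $\eta$ be the fraction of machines that the screening step does not see. For list sizes $M\to\infty$ with $\log M=o(q^{3/4})$, the screened plug-in estimator can reproduce the all-subset one, uniformly over designs and local parameters, if and only if $\eta\sqrt q\to0$. An explicit rule keeping $2k+1$ models has relative mean squared discrepancy at most $1/k+4\eta\sqrt q$, even under heteroscedasticity. When $\eta\sqrt q\to\infty$, we construct well-conditioned designs and local parameters at which every list of at most $\exp\{(1-\epsilon)q\mathcal H(\eta)\}$ models loses the whole gain of all-subset averaging. The exponent $\mathcal H(\eta)\ge\sqrt\eta/4$ is explicit, and is exact for this example. Finally, for oracle weights and lists fixed in advance, we give a design in which none of the $2^q$ submodels can be deleted safely.

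*Key words and phrases:* Candidate model screening; Distributed focused frequentist model averaging; Local asymptotic framework; Lower bound.

## 1. Introduction

When only one parameter of a regression is of interest, it is natural to choose or combine models according to how well they estimate that parameter. Claeskens and Hjort (2003) and Hjort and Claeskens (2003) developed this idea under local misspecification. Liu (2015) studied the averaging estimator whose weights minimize a plug-in estimate of the asymptotic mean squared error (AMSE).

Zhang, Chen and Xing (accepted), henceforth ZCX, extended this estimator to data stored on $K$ machines. Their distributed focused frequentist model averaging (DFFMA) estimator has the same limit law as the centralized one. However, every candidate model is transmitted in every round, and $q$ auxiliary covariates generate $2^q$ candidates. ZCX conclude by proposing to select a subset of candidates beforehand. Since their weights already use matrices estimated on one machine, an obvious implementation is to screen on one machine, or on a few. We determine how far this proposal can go.

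Reducing the candidate set has been studied mainly for prediction. Yuan and Yang (2005) screen by information criteria, Zhu et al. (2023) use a singular value decomposition, and Peng et al. (2025) construct reduced nested collections. Cui and Yang (2026) show that small, adaptively built collections approach the all-subset prediction oracle under orthogonal designs. For a focus parameter, the closest works are Charkhi et al. (2016), who use singleton models and allow negative weights, and Yin (2026), who orthogonalizes the auxiliary covariates. Remark 2 of the latter leaves the analysis of screened candidate sets open. To our knowledge, this literature neither gives a lower bound for screening under a focused criterion nor says how much of the data screening must use.

Our results concern the limit experiment in which the sample size tends to infinity first. Firstly, a short list reproduces all-subset DFFMA in every design if the screening step skips $o(K/\sqrt q)$ machines. Secondly, this order cannot be improved. If many more machines are skipped, there are designs in which the list must have size $\exp(\Omega(q\sqrt\eta))$, where $\eta$ is the skipped fraction. This holds even if the screening rule is told the true parameter. In our example, screening on half of the machines needs $e^{q/2+o(q)}$ models, and screening on 99% of them still needs exponentially many. Thirdly, a list fixed without any data may have to contain every submodel to retain any fixed fraction of the oracle gain.

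Section 2 sets up the model and the screening step. Section 3 states the results, and Section 4 gives concluding remarks. All proofs are in the Supplementary Material, which follows Section 4.

## 2. Model framework and screened averaging estimators

### 2.1 The statistical model

As in ZCX, $N$ independent observations from
$$
y_i=\boldsymbol x_i^{\mathrm T}\beta+\boldsymbol z_i^{\mathrm T}\gamma+\varepsilon_i,\qquad \gamma=\delta/\sqrt N,
$$
are divided evenly among $K$ machines. The $p$ core covariates $\boldsymbol x_i$ are always included, and the $q$ auxiliary covariates $\boldsymbol z_i$ are optional. Put $\boldsymbol h_i=(\boldsymbol x_i^{\mathrm T},\boldsymbol z_i^{\mathrm T})^{\mathrm T}$, and assume that $Q=E(\boldsymbol h_i\boldsymbol h_i^{\mathrm T})$ and $\Omega=E(\varepsilon_i^2\boldsymbol h_i\boldsymbol h_i^{\mathrm T})$ are positive definite. Let $\mu_\theta\ne0$ be the gradient of the focus parameter. We call $(Q,\Omega,\mu_\theta)$ the *design*.

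Let $S_0$ be the $(p+q)\times q$ matrix selecting the auxiliary coordinates, and let $\zeta\sim\mathcal N(0,\Omega)$. Define
$$
\Lambda=\mu_\theta^{\mathrm T}Q^{-1}\zeta,\qquad \xi=S_0^{\mathrm T}Q^{-1}\zeta,\qquad D=\delta+\xi .
$$
Here $\Lambda$ is the limit of the normalized error of the full-model estimator of the focus, and $D$ is the limit of $\sqrt N\hat\gamma$. Write
$$
V=\operatorname{Var}\Lambda,\quad \Sigma=\operatorname{Var}\xi,\quad \rho=\operatorname{Cov}(\xi,\Lambda),\quad \Delta=\rho^{\mathrm T}\Sigma^{-1}\rho\le V,\quad \|c\|_\Sigma^2=c^{\mathrm T}\Sigma c .
$$

We index a submodel by the set $T\subseteq\{1,\dots,q\}$ of auxiliary covariates that it *omits*, so that $\emptyset$ is the full model. Put $J=S_0^{\mathrm T}Q^{-1}S_0$ and $\nu=S_0^{\mathrm T}Q^{-1}\mu_\theta$. Let $c_T\in\mathbb R^q$ equal $J_{TT}^{-1}\nu_T$ on $T$ and zero elsewhere. In the notation of ZCX, $c_T=-\mathbf C_{(m)}^{\mathrm T}\mu_\theta$. The normalized error of submodel $T$ has limit $\Lambda-c_T^{\mathrm T}D$.

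Let $\bar V=\max_T\operatorname{Var}(\Lambda-c_T^{\mathrm T}\xi)\ge V$. Under homoscedasticity, $\bar V=V$.

### 2.2 The DFFMA estimator on a list

A *list* $\mathcal L$ is a collection of submodels containing the full model. We write $\mathcal A$ for the list of all $2^q$ submodels. Simplex weights on $\mathcal L$ correspond to points $c$ of $P_{\mathcal L}=\operatorname{conv}\{c_T:T\in\mathcal L\}$. Define
$$
g(c,x)=2c^{\mathrm T}\rho-\|c\|_\Sigma^2-(c^{\mathrm T}x)^2,\qquad G_{\mathcal L}(x)=\max_{c\in P_{\mathcal L}}g(c,x),
$$
and let $c_{\mathcal L}(x)$ be the unique maximizer.

Fixed weights have AMSE $V-g(c,\delta)$, so the oracle AMSE on $\mathcal L$ is $V-G_{\mathcal L}(\delta)$. The plug-in criterion converges to $V-g(c,D)$. The limit of the normalized DFFMA error (Theorem 6 of ZCX; Liu, 2015) is therefore
$$
\Lambda_{\mathcal L}=\Lambda-B_{\mathcal L},\qquad B_{\mathcal L}=c_{\mathcal L}(D)^{\mathrm T}D. \tag{2.1}
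$$
We call $E\Lambda_{\mathcal L}^2$ its risk. All our theorems are statements about these limit variables.

### 2.3 The screening step

Suppose that the list is chosen using a fraction $1-\eta$ of the machines, after which DFFMA is run on all of them. Splitting the score accordingly gives
$$
\zeta=\sqrt{1-\eta}\,\zeta_1+\sqrt\eta\,\zeta_2,\qquad \xi=\sqrt{1-\eta}\,u+\sqrt\eta\,v .
$$
Here $\zeta_1,\zeta_2$ are independent copies of $\zeta$, $u=S_0^{\mathrm T}Q^{-1}\zeta_1$ and $v=S_0^{\mathrm T}Q^{-1}\zeta_2$. For $\eta<1$, the screening machines' estimate of $\delta$ has limit
$$
\tilde D=\delta+u/\sqrt{1-\eta}.
$$

A *screened list* is any random list $\hat{\mathcal L}$ such that $\zeta_2$ is independent of $(\zeta_1,\hat{\mathcal L})$. It may depend on the design and even on $\delta$. This definition covers every procedure based on the raw data of the screening machines. Indeed, there are finitely many lists, so the chosen list and the two normalized scores converge jointly along subsequences, and independence passes to the limit.

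## 3. Theoretical limits of screening

### 3.1 Screening on almost all machines

Consider the rule that keeps the $2k+1$ models that jointly look best on the screening machines:
$$
\hat{\mathcal L}_k\in\operatorname*{arg\,max}_{|\mathcal L|\le 2k+1}G_{\mathcal L}(\tilde D). \tag{3.1}
$$
It needs only their full-model fit and estimates of the design.

**Theorem 1.** *For every design, every $\delta$, every $\eta\in[0,1)$ and every integer $k\ge1$, a screened list satisfying (3.1) has*
$$
E(\Lambda_{\hat{\mathcal L}_k}-\Lambda_{\mathcal A})^2\le \frac{\bar V}{k}+4\Delta\,\eta\sqrt q .
$$

By the triangle inequality, the square roots of the two risks differ by at most the square root of this bound.

Note that the screening machines estimate $\delta$ with Euclidean error of order $\sqrt{\eta q}$ relative to the full data. A direct perturbation argument would therefore require $\eta q\to0$. Theorem 1 needs only $\eta\sqrt q\to0$.

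### 3.2 Screening on fewer machines

Let $H$ be the binary entropy function in nats, $\Phi$ the standard normal distribution function, and $Z\sim\mathcal N(0,1)$. For $\eta\in(0,1]$, define
$$
\mathcal H(\eta)=E\,H\Big(\Phi\big(Z\sqrt{(1-\eta)/\eta}\,\big)\Big).
$$
This is the entropy of the sign of the full-data estimate of a zero coefficient, given its estimate from the screening machines. We have $\mathcal H(1)=\log2$ and $\mathcal H(1/2)=1/2$. Also,
$$
\mathcal H(\eta)\ge H(\Phi(1))\,P(|Z|\le\sqrt\eta)\ge \sqrt\eta/4. \tag{3.2}
$$
Finally, put $g_0=\tfrac54-\tfrac32E(1+Z^2)^{-1}\approx0.266$.

**Theorem 2.** *Fix $V>1$ and $\epsilon\in(0,1)$, and let $\eta=\eta_q\in(0,1]$ satisfy $\eta\sqrt q\to\infty$. For large $q$, there are homoscedastic Gaussian designs and local parameters with $\|\delta\|_2\le\sqrt q$ that have the following properties. The focus is a core coefficient, the full model has risk $V$, and the eigenvalues of $Q$ are bounded away from zero and infinity. Moreover, as $q\to\infty$:*

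*(a) $E\Lambda_{\mathcal A}^2\to V-g_0$.*

*(b) Every sequence of screened lists with $|\hat{\mathcal L}|\le\exp\{(1-\epsilon)q\mathcal H(\eta)\}$ satisfies $E(\Lambda_{\hat{\mathcal L}}-\Lambda)^2\to0$. In particular, its risk tends to $V$.*

*(c) Some sequence of screened lists with $|\hat{\mathcal L}|\le\exp\{(1+\epsilon)q\mathcal H(\eta)\}$ satisfies $E(\Lambda_{\hat{\mathcal L}}-\Lambda_{\mathcal A})^2\to0$.*

Thus, below the exponent $\mathcal H(\eta)$, screening turns DFFMA into the full-model estimator. For $V$ close to one, this raises the risk by about 36%. Screening on one machine corresponds to $\eta=1-1/K$, and $\mathcal H(1-1/K)\to\log2$ as $K$ grows.

The theorem identifies a parameter at which screening is harmful; it does not assert that all-subset averaging is better at every $\delta$. In the example, all-subset DFFMA relies on the submodel that matches the signs of $q-1$ estimated coefficients. The skipped machines decide too many of those signs.

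### 3.3 The threshold

The worst-case discrepancy achievable with $M$ models is
$$
\mathcal E_q(\eta,M)=\sup_{\text{design}}\ \inf_{\text{rule}}\ \sup_{\delta}\ E(\Lambda_{\hat{\mathcal L}}-\Lambda_{\mathcal A})^2/\bar V .
$$
Here a rule computes a list of at most $M$ models from $\tilde D$ and the design.

**Theorem 3.** *Suppose that $M_q\to\infty$, $\log M_q=o(q^{3/4})$ and $\eta_q\in[0,1)$. Then*
$$
\mathcal E_q(\eta_q,M_q)\to0\quad\text{if and only if}\quad \eta_q\sqrt q\to0 .
$$
*The necessity holds already for homoscedastic designs, and for arbitrary screened lists.*

The threshold is the same for slowly growing lists and for lists of size $\exp(q^{0.7})$. Over this whole range, a longer list does not compensate for skipping more machines.

### 3.4 Lists fixed in advance

Our last result concerns the oracle weights, and holds for every fixed $q\ge2$.

**Theorem 4.** *For every $q\ge2$ and $\epsilon\in(0,1)$, there is a homoscedastic Gaussian design, with a core coefficient as focus, that has the following property. For every list $\mathcal L\neq\mathcal A$ there is a $\delta$ such that*
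$$
V-G_{\mathcal A}(\delta)\le\epsilon V,\qquad V-G_{\mathcal L}(\delta)\ge(1-\epsilon)V .
$$

No list has oracle AMSE above $V$, so deleting a single submodel can be nearly as costly as deleting all but the full model. Unlike those of Theorem 2, these designs become ill-conditioned, and $\delta$ becomes large, as $\epsilon\to0$.

The simplex constraint is essential here. If all $\nu_j\ne0$, the $q+1$ vectors $c_\emptyset,c_{\{1\}},\dots,c_{\{q\}}$ have affine hull $\mathbb R^q$. Hence $q+1$ models suffice when negative weights are allowed, in line with Charkhi et al. (2016).

## 4. Concluding remarks

In the worst case, screening on a subset of machines can replace all-subset DFFMA by a short list only if the subset misses $o(K/\sqrt q)$ machines. The results also suggest a remedy. DFFMA needs the full-model fit on all machines in any case. One can compute that fit first, apply (3.1) with $\eta=0$, and transmit only the $2k$ surviving submodels. The squared discrepancy is then at most $\bar V/k$.

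Three questions remain. We have not addressed the cost of solving (3.1) on the central machine. The exponent $\mathcal H(\eta)$ is exact for our example, but other designs may require a larger one. Finally, we let $N\to\infty$ before $q\to\infty$, and joint limits would need separate approximation bounds.

## Supplementary material

### S1. Two lemmas on the plug-in criterion

**Lemma 1.** *For any list $\mathcal L$ and any $x\in\mathbb R^q$, the maximizer $c=c_{\mathcal L}(x)$ satisfies*
$$
\|c\|_\Sigma^2+(c^{\mathrm T}x)^2\le c^{\mathrm T}\rho,\qquad \|c\|_\Sigma^2\le\Delta,\qquad (c^{\mathrm T}x)^2\le\Delta/4 . \tag{S1}
$$
*Moreover,*
$$
(B_{\mathcal L}-B_{\mathcal A})^2\le G_{\mathcal A}(D)-G_{\mathcal L}(D). \tag{S2}
$$

*Proof.* Since $0\in P_{\mathcal L}$, the derivative of $s\mapsto g(sc,x)$ at $s=1$ is nonnegative. This is the first inequality in (S1). The other two follow from $c^{\mathrm T}\rho\le\sqrt\Delta\,\|c\|_\Sigma$.

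For (S2), expand the quadratic $g(\cdot,D)$ around its maximizer $c^*=c_{\mathcal A}(D)$. At any $c\in P_{\mathcal A}$ the linear term is nonpositive, so
$$
g(c^*,D)-g(c,D)\ge\|c-c^*\|_\Sigma^2+\{(c-c^*)^{\mathrm T}D\}^2 .
$$
Take $c=c_{\mathcal L}(D)$. ∎

The next lemma is Maurey's sampling argument (Pisier, 1981), applied within a hyperplane so that the estimated bias is preserved exactly.

**Lemma 2.** *For every $x$ and $k\ge1$, some list with $|\mathcal L|\le2k+1$ has $G_{\mathcal L}(x)\ge G_{\mathcal A}(x)-\bar V/k$.*

*Proof.* Let $c^*=c_{\mathcal A}(x)$. Every vertex of the polytope $P_{\mathcal A}\cap\{c:c^{\mathrm T}x=c^{*\mathrm T}x\}$ is a vertex of $P_{\mathcal A}$ or lies on an edge of it. It is therefore a convex combination of at most two of the $c_T$.

Write $c^*=E\mathbf c$, where $\mathbf c$ is a random vertex of this polytope, and let $\bar c$ be the average of $k$ independent copies of $\mathbf c$. Then $\bar c$ involves at most $2k$ submodels, and $\bar c^{\mathrm T}x=c^{*\mathrm T}x$. Hence
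$$
E\,g(\bar c,x)=g(c^*,x)-k^{-1}E\|\mathbf c-c^*\|_\Sigma^2 .
$$
With $c^\circ=\Sigma^{-1}\rho$, we have $\operatorname{Var}(\Lambda-c^{\mathrm T}\xi)=V-\Delta+\|c-c^\circ\|_\Sigma^2$. Thus
$$
E\|\mathbf c-c^*\|_\Sigma^2\le E\|\mathbf c-c^\circ\|_\Sigma^2\le\max_T\|c_T-c^\circ\|_\Sigma^2\le\bar V .
$$
Choose a realization of $\bar c$ that is at least as good as the mean, and add the full model. ∎

### S2. Proof of Theorem 1

Write $\hat{\mathcal L}=\hat{\mathcal L}_k$. By (S1), $(B_{\hat{\mathcal L}}-B_{\mathcal A})^2\le\Delta$, so we may assume $\eta\sqrt q<1/4$. Put $\kappa=\eta\sqrt{q/(1-\eta)}$.

*Step 1: the screening weights remain good on the full data.* Let $\tilde c=c_{\hat{\mathcal L}}(\tilde D)$. We have
$$
D=\tilde D-\frac{\eta}{\sqrt{1-\eta}}\,u+\sqrt\eta\,v,
$$
and $v$ is independent of $(u,\tilde c)$. By (S1),
$$
|\tilde c^{\mathrm T}\tilde D|\le\sqrt\Delta/2,\qquad \|\tilde c\|_\Sigma^2\le\Delta,\qquad E(\tilde c^{\mathrm T}u)^2\le\Delta\,E(u^{\mathrm T}\Sigma^{-1}u)=\Delta q .
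$$
Expanding the square gives $E(\tilde c^{\mathrm T}D)^2\le E(\tilde c^{\mathrm T}\tilde D)^2+\Delta(\kappa+\kappa^2+\eta)$. By (3.1) and Lemma 2,
$$
E\,G_{\hat{\mathcal L}}(D)\ge E\,g(\tilde c,D)\ge E\,G_{\mathcal A}(\tilde D)-\bar V/k-\Delta(\kappa+\kappa^2+\eta).
$$

*Step 2: the full-data weights are good on the screening data.* The vector $\tilde D-D$ is centered Gaussian with covariance $\Sigma\eta/(1-\eta)$. It is uncorrelated with $D$, and hence independent of it. With $c^*=c_{\mathcal A}(D)$, (S1) yields
$$
E\,G_{\mathcal A}(\tilde D)\ge E\,g(c^*,\tilde D)=E\,G_{\mathcal A}(D)-\frac{\eta}{1-\eta}E\|c^*\|_\Sigma^2\ge E\,G_{\mathcal A}(D)-\frac{\eta\Delta}{1-\eta}.
$$

Combining the two steps with (S2), we obtain
$$
E(\Lambda_{\hat{\mathcal L}}-\Lambda_{\mathcal A})^2\le \bar V/k+\Delta\{\kappa+\kappa^2+\eta+\eta/(1-\eta)\}.
$$
Since $\eta\le\eta\sqrt q<1/4$, we have $\kappa+\kappa^2\le1.5\,\eta\sqrt q$ and $\eta+\eta/(1-\eta)\le2.5\,\eta$. This proves the theorem. ∎

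### S3. A lemma on guessing signs

Let $u_j,v_j$, for $j$ in an index set of size $m$, be independent standard normal variables, and put $\xi_j=\sqrt{1-\eta}\,u_j+\sqrt\eta\,v_j$. Define
$$
U^*=\{j:\xi_j<0\},\qquad L(U)=\sum_{j\in U\triangle U^*}|\xi_j| .
$$
The proof of part (a) below adapts the tilted-information converse of rate–distortion theory (Kostina and Verdú, 2012). It is uniform in $\eta$.

**Lemma 3.** *Fix $\epsilon\in(0,1)$, and let $\eta=\eta_m\in(0,1]$ satisfy $m\sqrt\eta\to\infty$.*

*(a) There is $\alpha>0$, depending only on $\epsilon$, with the following property. Suppose that $\mathcal U$ is a random collection of at most $\exp\{(1-\epsilon)m\mathcal H(\eta)\}$ sets, and that $v$ is independent of $(u,\mathcal U)$. Then $P\{\min_{U\in\mathcal U}L(U)\le\alpha m\eta\}\to0$.*

*(b) Some collection of at most $\exp\{(1+\epsilon)m\mathcal H(\eta)\}$ sets, determined by $u$, contains $U^*$ with probability tending to one.*

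*Proof.* Write $\mathcal H=\mathcal H(\eta)$. By (3.2), $m\mathcal H\to\infty$. Put $\omega_j=u_j\sqrt{(1-\eta)/\eta}$, so that $\xi_j/\sqrt\eta=\omega_j+v_j$.

Let $P_j$ be the conditional probability, given $u$, of the observed sign of $\xi_j$. Thus $P_j=\Phi(\omega_j)$ if $\xi_j\ge0$, and $P_j=\Phi(-\omega_j)$ otherwise. The function $\psi=H\circ\Phi$ is even, integrable and decreasing in the absolute value of its argument. Moreover, $E(-\log P_j\mid u)=\psi(\omega_j)$ and $E\psi(\omega_j)=\mathcal H$.

(a) Choose $R\ge1$ such that $\int_{|x|>R}\psi\le(\epsilon/8)\int_{|x|\le1}\psi$. The variable $\omega_j$ is either zero or has a density decreasing in $|x|$. Therefore
$$
E\{\psi(\omega_j)1(|\omega_j|>R)\}\le\epsilon\mathcal H/8 .
$$
By Markov's inequality, we also have $P(|\omega_j|\le R)\le\mathcal H/\psi(R)$. Set
$$
\epsilon_1=\epsilon\psi(R)/8,\qquad \lambda=\{\epsilon_1\Phi(-R)\}^{-1},\qquad I_j=1(|\omega_j|\le R)(-\log P_j-\epsilon_1).
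$$
The $I_j$ are independent, and are bounded by a constant depending only on $\epsilon$. They satisfy $EI_j\ge(1-\epsilon/4)\mathcal H$ and $EI_j^2=O(\mathcal H)$. By Chebyshev's inequality, the event
$$
\mathcal G=\Big\{\sum_jI_j\ge(1-\epsilon/2)m\mathcal H\Big\}
$$
has probability tending to one.

Condition on $(u,\mathcal U)$, fix $U\in\mathcal U$, and let $\ell_j=|\xi_j|1(j\in U\triangle U^*)$. We claim that
$$
E\{\exp(I_j-\lambda\ell_j/\sqrt\eta)\mid u,\mathcal U\}\le1 .
$$
This is immediate if $|\omega_j|>R$. Otherwise, the sign of $\xi_j$ that agrees with $U$ contributes exactly $e^{-\epsilon_1}$. The conditional density of $\xi_j/\sqrt\eta$ is below one, so the other sign contributes at most
$$
e^{-\epsilon_1}\Phi(-R)^{-1}\int_0^\infty e^{-\lambda x}\,dx=\epsilon_1e^{-\epsilon_1}.
$$
The claim follows from $(1+\epsilon_1)e^{-\epsilon_1}\le1$.

Conditional independence and Markov's inequality now give
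$$
P\{L(U)\le\alpha m\eta,\ \mathcal G\mid u,\mathcal U\}\le\exp\{-(1-\epsilon/2)m\mathcal H+\lambda\alpha m\sqrt\eta\}.
$$
Take $\alpha=\epsilon/(16\lambda)$. By (3.2), $\lambda\alpha m\sqrt\eta\le\epsilon m\mathcal H/4$. A union bound over $\mathcal U$ gives at most $\exp(-\epsilon m\mathcal H/4)$, which tends to zero.

(b) The conditional second moment of $\log P_j$ is a bounded, integrable function of $\omega_j$. For $\eta\le1/2$, the density of $\omega_j$ is at most $\sqrt\eta$. Hence $E(\log P_j)^2=O(\sqrt\eta)=O(\mathcal H)$ uniformly in $\eta\in(0,1]$.

By Chebyshev's inequality, $\prod_jP_j\ge\exp\{-(1+\epsilon)m\mathcal H\}$ with probability tending to one. Keep all sets $U$ for which $P(U^*=U\mid u)$ is at least this large. There are at most $\exp\{(1+\epsilon)m\mathcal H\}$ of them. ∎

### S4. Proofs of Theorems 2 and 3

**Realizing a design.** Given a positive definite $J$, a vector $\nu$ and a number $V>\nu^{\mathrm T}J^{-1}\nu$, take $p=1$, focus $\beta$, and
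$$
Q^{-1}=\begin{pmatrix}V&\nu^{\mathrm T}\\ \nu&J\end{pmatrix},\qquad \boldsymbol h_i\sim\mathcal N(0,Q), \tag{S3}
$$
with independent $\mathcal N(0,1)$ errors. Then $\Omega=Q$, $\Sigma=J$ and $\rho=\nu$.

**The example.** Let $m=q-1$ and $t\in(0,1)$. Write $1_U$ for the indicator vector of $U$, and put $\mathbf 1=1_{\{2,\dots,q\}}$. In (S3), take
$$
J=I-\frac t{\sqrt m}(e_1\mathbf 1^{\mathrm T}+\mathbf 1e_1^{\mathrm T}),\qquad \nu=e_1,\qquad \delta=t\sqrt{\frac m{2\pi}}\;e_1 .
$$
Then $\|J-I\|=t$ and $\Delta=1/(1-t^2)$. The coordinates $2,\dots,q$ of $u$ and $v$ are independent standard normal variables, so Lemma 3 applies to them.

If $1\notin T$, then $c_T=0$. If $T=\{1\}\cup U$ with $U\subseteq\{2,\dots,q\}$, solving $J_{TT}c=e_1$ gives
$$
c_T=\frac{a_U}{1-t^2|U|/m},\qquad a_U=e_1+\frac t{\sqrt m}1_U .
$$
In particular, $a_U\in P_{\mathcal L}$ whenever $T\in\mathcal L$. Every $c\in P_{\mathcal A}$ has the form $c=sa$, where $s=c^{\mathrm T}\rho\in[0,\Delta]$ and $a=e_1+tW/\sqrt m$, with $W$ supported on $\{2,\dots,q\}$ and having entries in $[0,1]$. Such a vector $a$ belongs to $P_{\mathcal A}$, and
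$$
\|a\|_\Sigma^2=1-\frac{t^2}m\sum_j(2W_j-W_j^2)\in[1-t^2,1]. \tag{S4}
$$
With $U^*$ and $L$ as in Section S3,
$$
a_U^{\mathrm T}D=X+\frac t{\sqrt m}L(U),\qquad X=\xi_1+\frac t{\sqrt m}\sum_{j\ge2}\Big\{\min(\xi_j,0)+\frac1{\sqrt{2\pi}}\Big\}. \tag{S5}
$$
The last sum is centered, so $E(X-\xi_1)^2\le t^2$.

For a list $\mathcal L$, let $Y_{\mathcal L}$ be the minimum of $a_U^{\mathrm T}D$ over its members $\{1\}\cup U$. If there are no such members, then $B_{\mathcal L}=0$, and we set $Y_{\mathcal L}=\infty$. Otherwise, writing $c_{\mathcal L}(D)=sa$, we have $B_{\mathcal L}\ge sY_{\mathcal L}$, while (S1) gives $B_{\mathcal L}^2\le s$. Therefore
$$
0\le B_{\mathcal L}\le1/Y_{\mathcal L}\quad\text{whenever }Y_{\mathcal L}>0. \tag{S6}
$$

**Proof of Theorem 2.** Take $t=(\eta\sqrt m)^{-1/2}$, so that $t\to0$ and $t\eta\sqrt m\to\infty$. For large $q$, we have $V>\Delta$, and $Q^{-1}$ is within $t$ in operator norm of
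$$
\begin{pmatrix}V&1\\1&1\end{pmatrix}\oplus I .
$$
This proves the eigenvalue claim. By (S1), all the variables $B_{\mathcal L}$ are uniformly bounded, so convergence in probability implies convergence in mean square.

(b) For large $q$, we have $(1-\epsilon)q\le(1-\epsilon/2)m$. By Lemma 3(a) and (S5), $Y_{\hat{\mathcal L}}\ge X+\alpha t\eta\sqrt m$ with probability tending to one. Thus $Y_{\hat{\mathcal L}}\to\infty$ in probability, and (S6) gives $B_{\hat{\mathcal L}}\to0$.

(a) and (c). Let $\phi(x)=x_+/(1+x_+^2)$. This is the one-sided version of the correction that arises when two estimators are combined (de Chaisemartin and D'Haultfœuille, 2020). We claim that, if $\mathcal L$ contains $\{1\}$ and $\{1\}\cup U^*$, and if $D_1\ge0$, then
$$
|B_{\mathcal L}-\phi(X)|\le t\Delta . \tag{S7}
$$

Associate with $c\in P_{\mathcal L}$ the pair $(s,B)=(c^{\mathrm T}\rho,c^{\mathrm T}D)$, and put $f(s,B)=1-(1-s)^2-B^2$. By (S4),
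$$
0\le g(c,D)-f(s,B)\le t^2\Delta^2 .
$$
By (S5), all these pairs lie in the convex cone $\{s\ge0,\ B\ge sX\}$. The projection of $(1,0)$ onto this cone is
$$
(s_0,B_0)=\big(1/(1+X_+^2),\ \phi(X)\big).
$$
This pair is attained in $P_{\mathcal L}$. If $X>0$, use $s_0a_{U^*}$. If $X\le0$, use the convex combination of $a_{U^*}$ and $a_\emptyset=e_1$ that is orthogonal to $D$.

It follows that the pair $(s,B_{\mathcal L})$ of the maximizer has $f(s,B_{\mathcal L})\ge f(s_0,B_0)-t^2\Delta^2$. The projection inequality gives $f(s_0,B_0)-f(s,B_{\mathcal L})\ge(B_{\mathcal L}-B_0)^2$. This proves (S7).

Now $\delta_1\to\infty$, so $P(D_1\ge0)\to1$. Since $\phi$ is Lipschitz, $B_{\mathcal A}-\phi(\xi_1)\to0$ in probability. The same holds for the list consisting of $\emptyset$, $\{1\}$ and the sets $\{1\}\cup U$, where $U$ ranges over the collection in Lemma 3(b) with $\epsilon/2$ in place of $\epsilon$. This proves (c).

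Finally, $\xi_1\sim\mathcal N(0,1)$ and $E(\Lambda\mid\xi_1)=\xi_1$. Hence
$$
E\Lambda_{\mathcal A}^2\to V-2E\{Z\phi(Z)\}+E\phi(Z)^2 .
$$
Put $A=E(1+Z^2)^{-1}$. Stein's identity applied to $x/(1+x^2)$ gives $E(1+Z^2)^{-2}=1/2$. Therefore $2E\{Z\phi(Z)\}=1-A$ and $E\phi(Z)^2=(A-1/2)/2$. The limit is $V-g_0$, which proves (a). ∎

**Proof of Theorem 3.** Sufficiency follows from Theorem 1 with $k=\lfloor(M_q-1)/2\rfloor$, since $\Delta\le\bar V$.

For necessity, suppose that $\eta\sqrt m\ge\tau>0$ along a subsequence. Use the example with $t=1/2$ and $V=2$. By (3.2), $m\mathcal H(\eta)\ge\sqrt\tau\,m^{3/4}/4$. So Lemma 3(a), with $\epsilon=1/2$, applies to every screened list of size at most $M_q$. Put $d_0=\alpha\tau/2$. With probability tending to one,
$$
Y_{\hat{\mathcal L}}\ge X+d_0 .
$$

Next suppose that $X\ge1$. By (S4),
$$
G_{\mathcal A}(D)\ge g\big(a_{U^*}/(1+X^2),D\big)\ge1/(1+X^2)>0 .
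$$
Write $c_{\mathcal A}(D)=sa$, so that $s>0$ and $a^{\mathrm T}D\ge X$. By (S1), $s\le\{\|a\|_\Sigma^2+(a^{\mathrm T}D)^2\}^{-1}<1$. Since $a\in P_{\mathcal A}$, this $s$ is an interior maximizer along the segment from $0$ to $a$. Consequently,
$$
s=\{\|a\|_\Sigma^2+(a^{\mathrm T}D)^2\}^{-1}=G_{\mathcal A}(D),\qquad B_{\mathcal A}\ge sX\ge X/(1+X^2).
$$
Together with (S6), this shows that, when $X\ge1$ and $Y_{\hat{\mathcal L}}\ge X+d_0$,
$$
B_{\mathcal A}-B_{\hat{\mathcal L}}\ge\frac X{1+X^2}-\frac1{X+d_0}=\frac{d_0X-1}{(1+X^2)(X+d_0)} .
$$
For $X\in[1+2/d_0,\ 2+2/d_0]$, the right side is bounded below by a positive constant.

It remains to check that this interval has probability bounded away from zero. We can write $\xi_1=-tm^{-1/2}\sum_{j\ge2}\xi_j+\sqrt{1-t^2}\,Z_0$, where $Z_0$ is standard normal and independent of $\xi_2,\dots,\xi_q$. Hence $X$ is the sum of $(\sqrt3/2)Z_0$ and an independent centered variable of variance at most one. The required lower bound on the probability follows. Thus $\mathcal E_q(\eta_q,M_q)$ stays away from zero along the subsequence. ∎

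### S5. Proof of Theorem 4

In (S3), let $J$ have unit diagonal and off-diagonal entries $-r$, where $0<r<1/q$. Take $\nu=(1,t,\dots,t^{q-1})^{\mathrm T}$ and $V=\Delta+r$. We fix $r$ and let $t\to0$. Constants may depend on $q$ and $r$, but not on $t$.

By the Neumann series, each $J_{TT}^{-1}$ has positive entries. Hence $c_T$ is positive on $T$ and zero elsewhere. Call $\min T$ the *level* of a nonempty set $T$. The variance reduction of submodel $T$ is
$$
2c_T^{\mathrm T}\nu-\|c_T\|_J^2=c_T^{\mathrm T}\nu=\max_{\operatorname{supp}c\subseteq T}\big(2c^{\mathrm T}\nu-\|c\|_J^2\big).
$$
It lies in $[1,\Delta]$ on level one, and is nonnegative and $O(t^2)$ on all other levels. On level $j$, $t^{1-j}c_T$ converges to the vector $b_T$ that is supported on $T$ and equals $J_{TT}^{-1}e_j$ there.

Let $S\ne\emptyset$ be a submodel missing from $\mathcal L$, and let $j$ be its level.

*Step 1: separating $S$ from its level.* For $T$ on level $j$, put $a_T=b_T/(b_T)_j$. These vectors have distinct supports, and so are distinct. Since $Ja_T$ vanishes on $T\setminus\{j\}$, we have $\|a_T\|_J^2=a_T^{\mathrm T}Je_j$.

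Choose $d_1>0$ smaller than $\|a_T-a_S\|_J^2$ for all other $T$ on level $j$. Then
$$
\|a_T-a_S\|_J^2-d_1=a_T^{\mathrm T}x,\qquad x=Je_j-2Ja_S+(\|a_S\|_J^2-d_1)e_j .
$$
Put $\delta^\circ=t^{1-j}x$. There is a constant $b_0>0$ such that, for small $t$:

- $c_S^{\mathrm T}\delta^\circ\le-b_0$;
- $c_T^{\mathrm T}\delta^\circ\ge b_0$ for the other $T$ on level $j$;
- $c_T^{\mathrm T}\delta^\circ=O(t)$ on levels above $j$.

*Step 2: adjusting the lower levels.* Suppose that $j\ge2$. Increasing $\delta_i^\circ$ strictly increases $c_T^{\mathrm T}\delta^\circ$ on level $i$, and does not affect higher levels. Change $\delta_{j-1}^\circ,\dots,\delta_2^\circ$, in this order, so that $c_T^{\mathrm T}\delta^\circ\ge0$ on levels $j-1,\dots,2$. Then choose $\delta_1^\circ$ so that the minimum of $c_T^{\mathrm T}\delta^\circ$ over level one equals $\sqrt t$. If $j=1$, make no change.

In both cases, for small $t$ and a constant $C$, every $T\ne S$ satisfies
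$$
c_T^{\mathrm T}\delta^\circ\ge\sqrt t\ \text{ on level one},\qquad c_T^{\mathrm T}\delta^\circ\ge-Ct\ \text{ otherwise}. \tag{S8}
$$
Set $\delta=\delta^\circ/t$.

*Step 3: all subsets.* If $j=1$, mix $S$ with another level-one submodel, which exists because $q\ge2$, so that the bias is zero. If $j\ge2$, mix $S$ with the level-one submodel attaining the minimum in Step 2. Zero bias then requires weight at most $\sqrt t/b_0$ on $S$. The variance reduction is concave in $c$, so in both cases
$$
G_{\mathcal A}(\delta)\ge1-\sqrt t/b_0 .
$$

*Step 4: the list.* Let $c\in P_{\mathcal L}$ put total weight $s$ on level one. By (S8), $c^{\mathrm T}\delta\ge(s-C\sqrt t)/\sqrt t$. Therefore
$$
g(c,\delta)\le2\Delta s+O(t^2)-t^{-1}(s-C\sqrt t)_+^2\le2\Delta C\sqrt t+\Delta^2t+O(t^2),
$$
and $G_{\mathcal L}(\delta)=O(\sqrt t)$.

As $t\to0$, $V$ tends to $(J^{-1})_{11}+r$, which tends to one as $r\to0$. There are finitely many choices of $S$. Taking first $r$ and then $t$ small enough proves both inequalities for all lists $\mathcal L\neq\mathcal A$. ∎

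## References

Charkhi, A., Claeskens, G., and Hansen, B. E. (2016). Minimum mean squared error model averaging in likelihood models. *Statistica Sinica*, 26:809–840.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *Journal of the American Statistical Association*, 98:900–916.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

de Chaisemartin, C. and D'Haultfœuille, X. (2020). Empirical MSE minimization to estimate a scalar parameter. arXiv:2006.14667.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association*, 98:879–899.

Kostina, V. and Verdú, S. (2012). Fixed-length lossy compression in the finite blocklength regime. *IEEE Transactions on Information Theory*, 58:3309–3338.

Liu, C.-A. (2015). Distribution theory of the least squares averaging estimator. *Journal of Econometrics*, 186:142–159.

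Peng, J., Li, Y., and Yang, Y. (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association*, 120:1152–1163.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Yin, S.-Y. (2026). Focused weighted-average least squares estimator. arXiv:2603.03008.

Yuan, Z. and Yang, Y. (2005). Combining linear regression models: When and how? *Journal of the American Statistical Association*, 100:1202–1214.

Zhang, Y., Chen, X., and Xing, Y. (accepted). Distributed focused information criterion and focused frequentist model averaging for massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0060.

Zhu, R., Wang, H., Zhang, X., and Liang, H. (2023). A scalable frequentist model averaging method. *Journal of Business & Economic Statistics*, 41:1228–1237.
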